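# A short proof that nearly monotone k-term DNF is learnable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Castro, Guijarro and Lavín proved that, for constants $k$ and $j$, $k$-term DNF formulas with at most $j$ negations per term are properly learnable in polynomial time from membership queries. This note gives a simpler proof. One fixed set of queries splits the variables into a constant number of blocks, and in a shortest formula for the target the positive part of each term is a union of blocks. Exhaustive search then suffices. The algorithm is non-adaptive, and a small refinement runs in time $O(n^{k+j})$, which is optimal for non-adaptive learners.

## 1 Introduction

In exact learning with membership queries [Ang88], a learner evaluates an unknown boolean function at points of its choice and must then write down an equivalent formula. The learner is *proper* if this formula belongs to the class being learned. It is *non-adaptive* if it chooses all its queries before seeing any answer.

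We first recall what is known about $k$-term DNF for constant $k$. If equivalence queries are also available, the class is properly learnable in polynomial time [Ang87a, BGHM93]. Without them it is not, since a single term can hide any point of the cube. Castro, Guijarro and Lavín [CGL96] located the boundary. Their main theorem says that membership queries suffice when every term has at most a constant number $j$ of negations. They also show that neither $k$ nor $j$ may grow with the number $n$ of variables.

Their proof, the only one we know, adapts the algorithm of [BGHM93]. It finds a counterexample to a partial hypothesis, minimizes it relative to that hypothesis, derives a list of terms from it, discards those that do not imply the target, and recurses on each remaining term. Correctness rests on an invariant for the levels of the recursion tree. A further simulation argument is needed to confine the queries to a fixed set.

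Our proof has none of these steps. Let $f_x$ be the result of setting the variable $x$ to 0 in a shortest formula $f$ for the target. Then $x$ is positive in a term $t$ of $f$ exactly when $t$ does not imply $f_x$. But $f_x$ ranges over at most $2^k+kj$ functions as $x$ varies. So the learner can group the variables according to $f_x$, after which only a constant number of sets can be the positive part of a term.

From [CGL96] we keep the set of queries and the observation that it determines the target (their Lemma 1, which we reprove). Comparing the rows of a table of queries is familiar from Angluin's algorithm for automata [Ang87b]. Allen, Hellerstein, Kletenik and Ünlüyurt [AHKÜ13] group the variables of a *known* monotone $k$-term DNF into "sibling classes", according to the terms that contain them, in order to evaluate it cheaply. The new step here is Lemma 2, which obtains a suitable grouping for an unknown formula, negations included, from the query answers.

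Section 2 fixes notation, and Section 3 contains the whole proof of the main theorem. The remaining sections are complements: lower bounds in Section 4, related classes in Section 5, and the Simple PAC model in Section 6.

## 2 Definitions

Let $X$ be the set of the $n$ variables. **We identify an assignment with the set $Z\subseteq X$ of its zeros**, and write $Z+x$ for $Z\cup\{x\}$.

For disjoint $P,N\subseteq X$, let $\mathrm{Term}(P,N)$ be the conjunction of the variables in $P$ and the negations of those in $N$. It accepts $Z$ if and only if $P\cap Z=\emptyset$ and $N\subseteq Z$. We call $P$ its *positive part*. A $(k,j)$-DNF formula is a disjunction of at most $k$ terms, each with $|N|\le j$. The empty disjunction is false. Unless stated otherwise, $k\ge1$ and $j\ge0$ are constants known to the learner, and $O(\cdot)$ hides factors that depend on them.

For a DNF formula $f$, let $f_x$ be obtained by deleting the terms in which $x$ is positive and erasing $\bar x$ from the others. Thus $f_x(Z)=f(Z+x)$.

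## 3 A Positive Result

We begin with the fact that a failed implication has a witness with few zeros.

**Lemma 1** *Suppose a term $t$ with at most $r$ negations does not imply a DNF formula $g$ with at most $m$ terms. Then $t(Z)=1$ and $g(Z)=0$ for some $Z$ with $|Z|\le m+r$. In particular, two $(k,j)$-DNF formulas that agree on all $Z$ with $|Z|\le k+j$ are equivalent.*

**Proof.**

Take $W$ with $t(W)=1$ and $g(W)=0$. Form $Z\subseteq W$ from the negated variables of $t$ and, for each term of $g$ whose positive part meets $W$, one variable of that intersection. Then $t$ accepts $Z$ and these terms reject it. Every other term of $g$ has a negated variable outside $W$, so it rejects $Z$ too.

If two formulas are inequivalent, some term of one does not imply the other. This gives the last claim. $\square$

Let $f$ be a $(k,j)$-DNF formula for the target with as few literals as possible. The *row* of a variable $x$ is the list of values
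$$\big(f(Z+x)\big)_{|Z|<k+j}.$$
A *block* is a maximal set of variables with the same row. The algorithm is shown in Figure 1.

```
procedure Learn
    1. query every Z with |Z| ≤ k + j
    2. split the variables into blocks by comparing their rows
    3. among the (k,j)-DNF formulas whose positive parts are unions
       of blocks, output the first that agrees with all the answers
```

Figure 1: Learning by blocks

**Lemma 2**

(a) *There are at most $2^k+kj$ blocks.*

(b) *The positive part of each term $t$ of $f$ is a union of blocks.*

**Proof.**

(a) At most $kj$ variables are negated in $f$. For any other $x$, the formula $f_x$ consists of a subset of the terms of $f$. Since $f_x$ determines the row of $x$, these variables have at most $2^k$ different rows.

(b) Let $x$ be in the positive part of $t$ and let $y$ be outside it. We show that their rows differ.

If $t$ implied $f_x$, then $f$ would accept both $Z$ and $Z+x$ whenever $t$ accepts $Z$. We could then erase $x$ from $t$ without changing the function, contrary to the choice of $f$. So $t$ does not imply $f_x$, which has at most $k-1$ terms because $t$ was deleted. By Lemma 1 there is a $Z$ with $|Z|<k+j$ such that $t(Z)=1$ and $f(Z+x)=0$. But $t$ also accepts $Z+y$, so $f(Z+y)=1$. $\square$

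By Lemma 2(b), $f$ is among the candidates in step 3, so Learn outputs a formula. By Lemma 1, that formula is equivalent to $f$.

**Query complexity.** Learn asks $\sum_{i=0}^{k+j}\binom ni=O(n^{k+j})$ queries, all fixed in advance. They include every entry of every row.

**Time complexity.** By Lemma 2(a), a term of a candidate has $O(1)$ possible positive parts. It has $O(n^j)$ possible sets of negated variables. Hence there are $O(n^{kj})$ candidates, each to be checked against $O(n^{k+j})$ answers.

This proves the main theorem of [CGL96].

**Theorem 3** *For all constants $k$ and $j$, the class of $(k,j)$-DNF formulas can be learned properly, in polynomial time, from non-adaptive membership queries.*

To compare exponents, count unit-cost RAM steps and store each assignment as its list of zeros. (Writing assignments in full costs at most another factor $n$.) Step 2 compares each row with one representative of each block found so far, in total time $O(n^{k+j})$. Once each variable is labelled with its block, checking a candidate against one answer takes constant time. So Learn runs in time $O(n^{j(k+1)+k})$, within the bound $O(n^{j(k+2)+k})$ of [CGL96]. Our hidden constant is larger, being doubly exponential in $k$.

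The following refinement is not needed for Theorem 3.

**Proposition 4** *Every variable negated in $f$ lies in a block of size at most $kj$. If step 3 negates only variables from such blocks, Learn remains correct and runs in time $O(n^{k+j})$.*

**Proof.**

Let $\mathrm{Term}(P,N)$ be a term of $f$ with $x\in N$. Then $t'=\mathrm{Term}(P+x,N\setminus\{x\})$ does not imply $f$, as otherwise $\bar x$ could be erased. Since $t'$ has fewer than $j$ negations, Lemma 1 gives a $Z$ with $|Z|<k+j$, $t'(Z)=1$ and $f(Z)=0$.

The original term accepts $Z+x$, so $f(Z+y)=1$ for every $y$ in the block of $x$. As $f(Z)=0$, each such $y$ is negated in $f$, and the block has at most $kj$ elements. By Lemma 2(a), the blocks of size at most $kj$ contain $O(1)$ variables in all. Hence only $O(1)$ candidates remain, and $f$ is one of them. $\square$

## 4 Lower Bounds

Both bounds below apply to deterministic learners, whatever their running time and form of output. The first shows that no query of Learn can be omitted.

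**Theorem 5** *A non-adaptive learner for $(k,j)$-DNF must query every $Z$ with $|Z|\le k+j$.*

**Proof.**

It is enough to give two targets that differ only at $Z$. For $Z=\emptyset$, take false and $\mathrm{Term}(X,\emptyset)$. Otherwise split $Z$ into disjoint sets $A$, $N$ and $\{z\}$ with $|A|\le k-1$ and $|N|\le j$, and put $R=X\setminus Z$. Take
$$\bigvee_{x\in A}x\ \vee\ \mathrm{Term}(R,N)\qquad\text{and}\qquad\bigvee_{x\in A}x\ \vee\ \mathrm{Term}(R+z,N).$$
These differ at $W$ exactly when $W$ contains $A$, $N$ and $z$ and avoids $R$, that is, when $W=Z$. $\square$

The second merges the two membership query lower bounds of [CGL96]. One of those uses a family of formulas from [BC+95], and the other uses singletons.

**Theorem 6** *Let $d=k+j-1$, with $1\le d\le n$. Every learner for $(k,j)$-DNF asks at least $\lfloor n/d\rfloor^d$ membership queries on some target. Hence polynomially many queries do not suffice if $k$ or $j$ is an unbounded function of $n$.*

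**Proof.**

Take disjoint sets $G_1,\dots,G_d$ of $\lfloor n/d\rfloor$ variables each, and let $g=\bigvee_{i<k}\mathrm{Term}(G_i,\emptyset)$. For $Z=\{z_1,\dots,z_d\}$ with $z_i\in G_i$, consider the $(k,j)$-DNF formula
$$g_Z=g\vee\mathrm{Term}\big(X\setminus Z,\ \{z_i:k\le i\le d\}\big).$$
The added term accepts $Z$, which $g$ rejects. Anything else it accepts is a subset of $Z$ missing some $z_i$ with $i<k$, and is therefore accepted by $g$. So $g_Z$ and $g$ differ only at $Z$, and on target $g$ the learner must query every such $Z$.

If $k$ or $j$ is unbounded, then for each fixed $d$ this bound applies to a subclass for infinitely many $n$. $\square$

## 5 Applications to Other Classes

As noted in [CGL96], complementing the inputs, the output, or both carries these results over to three more classes. They are $k$-term DNF with at most $j$ positive literals per term, and $k$-clause CNF with at most $j$ negative (respectively, positive) literals per clause.

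That paper also considers mixed formulas, in which each of the $k$ terms has at most $j$ negative or at most $j$ positive literals. Blocks handle these as well. Let $f$ be a shortest mixed formula for the target. Terms with more than $k+j$ negations do not affect the rows, so the proof of Lemma 2(a) gives at most $2^k+k(k+j)$ blocks. The proof of Lemma 2(b) applies unchanged to each term with at most $j$ negations. This yields a list of $O(n^j)$ terms containing all such terms of $f$.

Exchanging 0 and 1 yields a second list, containing the other terms of $f$. We test each disjunction of at most $k$ listed terms on all assignments with at most $k+j$ zeros or at most $k+j$ ones. By Lemma 1 and its mirror image, any that passes is equivalent to $f$.

## 6 Simple PAC

In the model of Li and Vitányi [LV91], labelled examples are drawn from the universal distribution. It gives a string of prefix Kolmogorov complexity $K$ probability $\Omega(2^{-K})$. Since Learn is non-adaptive, their sampling argument applies to it directly. We recover the following result of [CGL96] without simulating any queries.

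**Theorem 7** *In the Simple PAC model, a $(k,j)$-DNF formula equivalent to the target can be found with probability at least $1-\delta$, in time polynomial in $n$ and $\log(1/\delta)$.*

**Proof.**

Let $n\ge2$, and let $q$ be the number of queries of Learn. Each query has a description of $O(\log n)$ bits, so it has probability at least $n^{-c}$ for a constant $c$. By the union bound, a sample of size $\lceil n^c\ln(q/\delta)\rceil$ contains all $q$ of them with probability at least $1-\delta$. When it does, run steps 2 and 3 on their labels. $\square$
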